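# Nesterov's Proximal-Gradient Algorithm with Vanishing Step Sizes: Convergence of PNPG and Failure of FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study accelerated proximal-gradient methods with backtracking when the negative log-likelihood (NLL) is convex and differentiable, but its gradient is not even locally Lipschitz. The step size may then tend to zero. We prove that the iterates and objective values of the projected Nesterov's proximal-gradient (PNPG) method of Gu and Dogandžić still converge, with no bounds on the step size. In contrast, FISTA with backtracking can fail. We construct an $\ell_1$-regularized problem in two variables, with a gradient that is Hölder continuous of every order below one, on which neither its iterates nor its objective values converge. Any modulus of continuity weaker than Lipschitz admits such an example. Either of two changes to the momentum recursion restores convergence: inserting the ratio of consecutive step sizes, or increasing the damping. For $\nu$-Hölder gradients, we show that the best point evaluated by any of these methods has worst-case error of exact order $k^{-2\nu}$, however often the method attempts to increase its step size. For $\nu<1$, this is polynomially slower than the optimal order $k^{-(1+3\nu)/2}$.

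## I. Introduction

A signal $x\in\mathbb R^p$ that has few significant transform coefficients and belongs to a closed convex set $C$ is commonly reconstructed by minimizing

$$f(x)=\mathcal L(x)+r(x),\qquad r(x)=\psi(x)+\mathbb I_C(x).\tag{1}$$

Here $\mathcal L$ is a convex NLL, $\psi$ is a convex penalty such as $u\|\Psi^Tx\|_1$, and $\mathbb I_C$ is the indicator function of $C$. FISTA [2] minimizes (1) by combining proximal-gradient steps with Nesterov's momentum [3]. Its backtracking version shrinks the step size until a quadratic model majorizes $\mathcal L$ at the new iterate.

The PNPG method of Gu and Dogandžić [1] uses the same test, projects the extrapolated point onto $C$, and occasionally tries a larger step. Its momentum recursion contains two quantities that FISTA lacks:

- The ratio $B$ of consecutive step sizes, also used in [4], accommodates step-size increases. It is noted in [1] that one may set $B=1$ when the steps are non-increasing.
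- A damping constant $\gamma>2$ replaces FISTA's $\gamma=2$ in the proof that the iterates converge, following [5].

The method is presented in [1] as not requiring a Lipschitz gradient, and this is credited to step-size adaptation. However, its $\mathcal O(k^{-2})$ rate and the convergence of its iterates are both proved for steps that are bounded away from zero. This raises a question: *what happens when the steps really do vanish, and which ingredient of PNPG matters then?*

Without momentum, line-search methods are known to converge under continuity assumptions on the gradient [6], [7], and adaptive steps give a best-iterate rate of $\mathcal O(k^{-\nu})$ for $\nu$-Hölder gradients [8]. The accelerated rate in [6] again assumes a positive lower bound on the steps. Convergence of the FISTA iterates was recently established for Lipschitz gradients [9], [10] and extended to inexact computations [11]. Universal methods [12]–[14] handle Hölder gradients, but they are different algorithms; see Section IV-B.

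In this paper, we answer the question for the unmodified methods:

| Scheme | Converges for every differentiable NLL | Best-point rate for $\nu$-Hölder gradients |
|---|---|---|
| PNPG, $\gamma\ge2$, with or without step increases | yes | exactly $k^{-2\nu}$ |
| $B=1$, $\gamma>2$ | yes, but the last iterate can be arbitrarily slow | exactly $k^{-2\nu}$ |
| $B=1$, $\gamma=2$ (FISTA) | **no** | exactly $k^{-2\nu}$ |

Thus the momentum recursion is what removes the need for Lipschitz continuity. Step-size increases affect neither convergence nor the worst-case exponent.

We write $\|\cdot\|$ for the Euclidean norm, $P_C$ for the projection onto $C$, and

$$\operatorname{prox}_{\beta r}a=\arg\min_x\tfrac12\|x-a\|^2+\beta r(x).$$

The Bregman divergence of the NLL is

$$D(x,\bar x)=\mathcal L(x)-\mathcal L(\bar x)-(x-\bar x)^T\nabla\mathcal L(\bar x).$$

Section II states the assumptions, Section III describes the algorithms, Section IV presents the results, and Section V concludes. Complete proofs are in the appendices.

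## II. Measurement Models

We assume throughout that $C$ is nonempty, closed, and convex; $\psi:\mathbb R^p\to\mathbb R$ is convex; $\mathcal L$ is convex and differentiable on an open convex set containing $C$; and $f$ has a minimizer. Then $f$ and $\nabla\mathcal L$ are continuous on $C$. As in the theorems of [1], NLLs that are infinite on part of $C$ are excluded.

For convergence rates, we also assume that, for some $\nu\in(0,1]$ and $H>0$,

$$\|\nabla\mathcal L(x)-\nabla\mathcal L(x')\|\le H\|x-x'\|^\nu,\qquad x,x'\in C.\tag{2}$$

For example, linear measurements in generalized Gaussian noise give $\mathcal L(x)=\sum_n|y_n-[\Phi x]_n|^{1+\nu}$. This NLL satisfies (2), but for $\nu<1$ its curvature is unbounded as a residual approaches zero.

## III. Reconstruction Algorithm

Fix $\gamma\ge2$, $b\in[0,1/4]$, $\xi\in(0,1)$, and an initial step $\bar\beta>0$. Start from $x_{-1}=x_0\in C$ and $\theta_0=1$. A *trial* with step $\beta$ in Iteration $i$ computes

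$$\theta=\begin{cases}1,&i=1\\ \frac1\gamma+\sqrt{b+B\theta_{i-1}^2},&i>1\end{cases},\qquad \Theta=\frac{\theta_{i-1}-1}{\theta},\tag{3a}$$

$$\bar x=P_C\big(x_{i-1}+\Theta(x_{i-1}-x_{i-2})\big),\qquad x=\operatorname{prox}_{\beta r}\big(\bar x-\beta\nabla\mathcal L(\bar x)\big).\tag{3b}$$

We call $x$ the *trial point*. The trial is accepted if it satisfies the *majorization condition*

$$D(x,\bar x)\le\frac{\|x-\bar x\|^2}{2\beta}.\tag{4}$$

Otherwise, (3) is recomputed with $\xi\beta$ in place of $\beta$. The accepted values are denoted $\beta_i,\theta_i,\Theta_i,\bar x_i,x_i$.

### A. Step-Size Selection

Iteration 1 begins with $\beta=\bar\beta$. Iteration $i>1$ begins with $\beta_{i-1}$ or, in an *increase attempt*, with $\beta_{i-1}/\xi$. We consider two schemes.

- **PNPG** uses $B=\beta_{i-1}/\beta$. We allow any schedule of increase attempts, including those in [1] and the empty one. If attempts are made, we assume $\sqrt\xi+1/\gamma\ge1$, which holds for the default constants $\xi=0.8$, $\gamma=2$ of [1].
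- **The uncorrected scheme** uses $B=1$ and makes no increase attempts. For $(\gamma,b)=(2,1/4)$ and $C=\mathbb R^p$, it is exactly FISTA with backtracking [2].

By induction, $\theta\ge1$ in every trial of either scheme. As in the analysis of [1], we do not apply restarts.

### B. Accepted and Rejected Trials

Let $f^\star=\min f$, and let $R$ be the distance from $x_0$ to the set of minimizers. Define

$$\Delta_i=f(x_i)-f^\star,\qquad A_i=\beta_i\theta_i^2,\qquad z_i=x_i+(\theta_i-1)(x_i-x_{i-1}),$$

with $A_0=0$. Then

$$x_i=\Big(1-\frac1{\theta_i}\Big)x_{i-1}+\frac{z_i}{\theta_i},\qquad \bar x=P_C\Big(\Big(1-\frac1\theta\Big)x_{i-1}+\frac{z_{i-1}}\theta\Big).\tag{5}$$

The first lemma is the standard energy estimate of [1], [2].

**Lemma 1.** *For every minimizer $x^\star$, the sequence $E_i=2A_i\Delta_i+\|z_i-x^\star\|^2$, $i\ge0$, is non-increasing. All $x_i$, all $z_i$, and the point $\bar x$ of every trial lie within $\|x_0-x^\star\|$ of $x^\star$.*

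*Proof:* See Appendix A. ∎

Lemma 1 yields $\Delta_i\le R^2/(2A_i)$, which says little if the steps vanish quickly. In that case, the rejected trials supply the missing information.

**Lemma 2.** *For a rejected trial, set $d=\|x-\bar x\|$ and $\Gamma=\|\nabla\mathcal L(x)-\nabla\mathcal L(\bar x)\|$. Then*

$$0<d<2\beta\Gamma,\qquad f(x)-f^\star\le\Gamma(d+2R).\tag{6}$$

*Along any sequence of rejected trials with $\beta\to0$, every cluster point of the points $\bar x$ minimizes $f$.*

*Proof:* See Appendix A. ∎

Lemma 2 also settles termination of the backtracking search. If $\bar x$ does not depend on $\beta$, an endless search would make $\bar x$ a minimizer. But then $x=\bar x$, and (4) holds. In PNPG with $i>1$, we have $\bar x\to x_{i-1}$ as $\beta\to0$, so the search terminates unless $x_{i-1}$ already minimizes $f$. We exclude this case from now on.

## IV. Convergence Analysis

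**Theorem 1 (Convergence of Iterates and Objective).** *Consider either*

*(a) PNPG with any $\gamma\ge2$, or*

*(b) the uncorrected scheme with $\gamma>2$.*

*Then $x_i$ converges to a minimizer of $f$, and $\Delta_i\to0$.*

*Proof:* We outline (a); see Appendix A for details. The ratio $B$ makes $A_i$ increasing. If $A_i\to\infty$, Lemma 1 applies. Otherwise $\sum_i1/\theta_i<\infty$, so the iterates have finite path length, and Lemma 2 shows that their limit is a minimizer. ∎

Part (a) removes the restrictions $\gamma>2$, $b\le1/\gamma^2$, and $0<\beta_{\min}\le\beta_i\le\beta_{\max}$ of [1, Th. 2]. It also holds for inexact proximal steps; see Remark 1 in Appendix A. In the case $A_i\to\infty$, we use the comparison of two energies from [9], [10]. In (b), we adapt the argument of [5], [15] that the distance to each minimizer converges. Our addition is the treatment of vanishing steps.

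### A. Relationship with FISTA

The only case left out of Theorem 1 is $B=1$, $\gamma=2$. There, its conclusion is false.

**Theorem 2 (Failure of FISTA with Backtracking).** *Fix $\gamma$, $b$, $\xi$, and $\bar\beta$. Let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing with $\omega(t)/t\to\infty$ as $t\to0$, and let $K_0,K_1,\dots$ be arbitrary integers. There exist $x_0\in\mathbb R^2$ and a convex $\mathcal L:\mathbb R^2\to\mathbb R$ with a bounded gradient satisfying*

$$\|\nabla\mathcal L(x)-\nabla\mathcal L(x')\|\le\omega(\|x-x'\|),\qquad x\ne x',\tag{7}$$

*such that $f=\mathcal L+\|\cdot\|_1$ has a minimizer and the uncorrected scheme yields*

$$\Delta_{l_j}\ge(2/\gamma)^j,\qquad j=0,1,\dots\tag{8}$$

*along an increasing sequence of indices $l_j\ge K_j$. For $\gamma=2$, and in particular for FISTA,*

$$\liminf_i\Delta_i=0,\qquad\limsup_i\Delta_i\ge1,$$

*so the iterates do not converge.*

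*Proof:* We describe the mechanism; see Appendix B for details. The first coordinate oscillates across the kink of the $\ell_1$ norm. At each crossing, the extrapolated point lands exactly on the kink, so (4) tests only the second coordinate. There we place a tiny but sharp bend of $\mathcal L$, which forces a large reduction of the step.

Because $B=1$, the momentum ignores this reduction. It carries the iterate up the opposite slope while the proximal-gradient steps are too short to resist. Each crossing multiplies the amplitude by approximately $2/\gamma$. ∎

For $\omega(t)=t\ln(e+1/t)$, the gradient is globally Hölder continuous of *every* order $\nu<1$. For $\gamma>2$, the freedom to choose $K_j$ shows that the convergence in Theorem 1(b) can be slower than any prescribed rate.

Theorem 2 cannot extend to Lipschitz gradients. For these, (6) bounds the steps from below, so $A_i\to\infty$ and Case 1 in Appendix A gives convergence. Hence the convergence theorems of [9], [10] cannot be carried to any weaker modulus $\omega$ of the above kind by the standard backtracking search. We know of no earlier example of this failure.

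The example relies on a particular initial point, and we make no claim about generic initialization. It is not monotone, so a function restart would interrupt it.

### B. Convergence Rate for Hölder Gradients

By Theorem 2, no rate for the last iterate can cover both schemes. We therefore consider $\widehat\Delta_k$, the smallest value of $f(x)-f^\star$ over all trial points, accepted or rejected, in the first $k$ iterations. The NLL is evaluated at these points anyway, in order to check (4).

**Theorem 3 (Exact Worst-Case Order).** *Consider either scheme, with any schedule of increase attempts for PNPG.*

*(a) Under (2), for all $k\ge1$,*

$$\widehat\Delta_k\le\gamma^2\max\Big\{\frac{R^2}{2\bar\beta k^2},\ \frac{HR^{1+\nu}}{\xi k^{2\nu}}\Big\}.\tag{9}$$

*(b) There exist $c,H>0$, depending only on $(\gamma,b,\xi)$, with the following property. For every $N\ge1$, there is a problem in $\mathbb R^{N+2}$, with $\psi=0$, $C$ a ball, and $R>0$, that satisfies (2) for all $\nu\in(0,1]$ and on which*

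$$\widehat\Delta_N\ge c\,\frac{HR^{1+\nu}}{N^{2\nu}}\tag{10}$$

*for every initial step $\bar\beta\in\{1,\xi^{-1},\xi^{-2},\dots\}$. The objective strictly decreases during these $N$ iterations, so (10) also holds with the restarts of [1].*

*Proof:* See Appendix C. ∎

Since $\bar\beta$ can be arbitrarily large in (b), the bound is not caused by a timid initial step. The difficulty in proving it is that an increase attempt changes both the step and the extrapolated point. We construct one NLL on which the unit step is accepted, and a larger step would be rejected, in *every* iteration. We smooth a maximum of affine functions, as is standard for lower bounds [16], and choose the gradients to cancel the momentum in all coordinates but one.

We now compare Theorem 3 with existing rates. The optimal dimension-free order under (2) is $k^{-(1+3\nu)/2}$ [16], [17]. Nesterov [12] attains it by adding a slack to (4) that depends on the target accuracy. Ren, Xu, and Deng [13] remove this input at the cost of logarithmic factors, and Kuruzov *et al.* [14] obtain the optimal order without them. Theorem 3 shows that the exact test (4) does not make PNPG or FISTA optimal for any $\nu<1$. It does give twice the exponent proved in [8] for adaptive steps without momentum or slack.

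## V. Conclusion

We determined how Nesterov's acceleration with an exact majorization test behaves when the step size vanishes. PNPG converges for every differentiable convex NLL, whereas FISTA with backtracking can fail just outside the Lipschitz class. The step-size ratio in the momentum recursion should therefore be kept even when the steps never increase. All the schemes considered have the best-point exponent $2\nu$ for Hölder gradients. We have not determined how slowly the last iterate of PNPG can converge.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

For any trial, $(\bar x-x)/\beta-\nabla\mathcal L(\bar x)\in\partial r(x)$. Together with the convexity of $\mathcal L$, this gives

$$f(x)-f(v)\le D(x,\bar x)+\frac{(\bar x-x)^T(x-v)}\beta,\qquad v\in C.\tag{A1}$$

*Proof of Lemma 1:* For an accepted trial, (A1) and (4) give

$$2\beta_i[f(x_i)-f(v)]\le\|\bar x_i-v\|^2-\|x_i-v\|^2.$$

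Since $P_C$ is nonexpansive and $v\in C$, we may replace $\bar x_i$ by its unprojected version in (5). Multiply by $\theta_i^2$ and set $\delta_i=\|x_i-x_{i-1}\|^2$. The choices $v=(1-1/\theta_i)x_{i-1}+x^\star/\theta_i$ and $v=x_{i-1}$ yield, respectively,

$$2A_i\Delta_i+\|z_i-x^\star\|^2\le2\beta_i(\theta_i^2-\theta_i)\Delta_{i-1}+\|z_{i-1}-x^\star\|^2,\tag{A2}$$

$$2A_i\Delta_i+\theta_i^2\delta_i\le2\beta_i\theta_i^2\Delta_{i-1}+(\theta_{i-1}-1)^2\delta_{i-1}.\tag{A3}$$

For $i>1$, we have $B\theta_{i-1}^2=(\theta_i-1/\gamma)^2-b\ge\theta_i^2-\theta_i$, and $\beta_iB\le\beta_{i-1}$ in both schemes. Hence $\beta_i(\theta_i^2-\theta_i)\le A_{i-1}$, which also holds for $i=1$. Thus (A2) gives $E_i\le E_{i-1}$. This bounds $z_i$, and (5) then bounds $x_i$ and $\bar x$. ∎

*Proof of Lemma 2:* Rejection and convexity give $d^2/(2\beta)<D(x,\bar x)\le\Gamma d$, which is the first part of (6). Let $x^\star$ be the minimizer nearest to $x_0$. Then

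$$(\bar x-x)^T(x-x^\star)\le(\bar x-x)^T(\bar x-x^\star)\le dR,$$

so (A1) gives the second part.

The proximal operator is nonexpansive, and $x^\star$ is a fixed point of the proximal-gradient step. Therefore

$$\|x-x^\star\|\le R+\beta\|\nabla\mathcal L(\bar x)-\nabla\mathcal L(x^\star)\|.$$

If $\beta\to0$, all the points $x$ and $\bar x$ thus lie in one compact subset of $C$. Hence $\Gamma$ is bounded, $d\to0$ by (6), and $\Gamma\to0$ by uniform continuity. Now (6) gives $f(x)\to f^\star$, and the claim follows because $d\to0$ and $f$ is continuous on $C$. ∎

*Proof of Theorem 1:* We use an elementary averaging fact. Suppose $u_i=(1-\tau_i)u_{i-1}+\tau_iv_i$, where $\tau_i\in(0,1]$ and $v_i$ converges. Then $u_i$ converges. Indeed, if $\sum\tau_i=\infty$, it has the same limit as $v_i$. Otherwise, it is bounded and its increments $\tau_i(v_i-u_{i-1})$ are absolutely summable.

*Case 1: $A_i\to\infty$, in either scheme.* By Lemma 1, $\Delta_i\to0$, so all cluster points of the bounded sequence $(x_i)$ are minimizers. Let $x^\star$ and $x^{\star\star}$ be two of them. The energies $E_i$ for both converge. Subtracting them shows that $z_i^T(x^\star-x^{\star\star})$ converges. By (5) and the averaging fact, so does $x_i^T(x^\star-x^{\star\star})$. Equating its limits along the two subsequences gives $\|x^\star-x^{\star\star}\|^2=0$.

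*Case 2: PNPG with $A_i\not\to\infty$.* By (3a),

$$\sqrt{A_i}\ge\sqrt{A_{i-1}}+\sqrt{\beta_i}/\gamma.\tag{A4}$$

Hence $(A_i)$ is increasing and bounded, and $\sum_i\sqrt{\beta_i}<\infty$. By (5) and Lemma 1,

$$\|x_i-x_{i-1}\|\le2R/\theta_i\le2R\sqrt{\beta_i/A_1},$$

so $x_i$ converges to some $x_\infty\in C$.

Since $\beta_i\to0$, infinitely many iterations contain a rejected trial with step $\beta=\beta_i/\xi$. For $i>1$, this trial has $\beta\theta^2\ge A_{i-1}\ge A_1$. Therefore

$$\|\bar x-x_{i-1}\|\le2R/\theta\le2R\sqrt{\beta/A_1}\to0.$$

By Lemma 2, $x_\infty$ is a minimizer.

*Case 3: the uncorrected scheme with $\gamma>2$ and $A_i\not\to\infty$.* Here $\theta_i\ge i/\gamma$, so the non-increasing steps tend to zero. Also, $\|\bar x_i-x_{i-1}\|\le2R/\theta_i\to0$. By Lemma 2, a subsequence of $(x_i)$ converges to a minimizer $x^\star$. It suffices to prove that $X_i=\|x_i-x^\star\|^2$ converges.

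Set $W_i=2A_i\Delta_i+(\theta_i-1)^2\delta_i$, and fix $0<\lambda<\gamma/2-1$. Since $\theta_i^2-\theta_{i-1}^2=2\theta_i/\gamma+b-1/\gamma^2$, for all large $i$ we have

$$(1+\lambda)\theta_i^2-\theta_i\le(1+\lambda)\theta_{i-1}^2.$$

Add $\lambda$ times (A3) to (A2) and use $\beta_i\le\beta_{i-1}$. For large $i$, this gives

$$E_i+\lambda W_i+\lambda(2\theta_i-1)\delta_i\le E_{i-1}+\lambda W_{i-1}.$$

Because $E_i$ converges, $W_i$ converges too, and $\theta_i\delta_i\to0$. Expanding the square using (5) gives

$$X_i=\Big(1-\frac1{\theta_i}\Big)X_{i-1}+\frac1{\theta_i}\big[E_i-W_i-(\theta_i-1)\delta_i\big].$$

The bracket converges, so $X_i$ converges by the averaging fact.

In Cases 2 and 3, $\Delta_i\to0$ follows from the continuity of $f$ on $C$. ∎

**Remark 1.** Theorem 1(a) also holds for infinite runs with inexact proximal steps in the sense of [1, Def. 1]. Suppose each trial of Iteration $i$ has a precision $\varepsilon$ with $(\theta\varepsilon)^2\le e_i$, where $\sum_ie_i<\infty$. The right-hand side of (A1) then gains the term $\varepsilon^2/(2\beta)$. Hence $E_i\le E_{i-1}+e_i$, the energies still converge, and $R^2$ is replaced by $R^2+\sum_ie_i$. In Lemma 2, each trial point lies within $\varepsilon$ of the exact one, and the extra term is at most $e_i/(2A_1)\to0$ for $i>1$. Cases 1 and 2 are otherwise unchanged.

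## Appendix B: Proof of Theorem 2

In the uncorrected scheme, $\theta_i$ and $\Theta_i$ do not depend on the steps. They satisfy $\theta_i\sim i/\gamma$, $0\le\Theta_i<1$, and $\Theta_i\to1$. Write $x_i=(s_i,w_i)$ and $\bar x_i=(\bar s_i,\bar w_i)$.

We first prescribe a trajectory and then construct an NLL that produces it.

### I. One Pass Between Crossings

In this subsection, $z_i$ denotes the first coordinate only. By (5), $z_i-z_{i-1}=\theta_i(s_i-\bar s_i)$.

**Lemma 3.** *Fix integers $m\ge0$ and $K$, and let $\kappa\in(0,1/2)$. If $z,\beta>0$ and $\beta/z$ is sufficiently small, there exist $\zeta>0$ and integers $l,k$ with $\max(m,K)<l<k-2$ such that the following holds. Start from $z_m=\zeta$ and $s_m=0$ (or $s_0=\zeta$ if $m=0$), and set $s_i=\bar s_i-\beta$ for $m<i<k$. Then*

$$0<s_i\le\zeta\quad(m<i<k),\qquad\bar s_k=0,\qquad s_l\ge(1-\kappa)\zeta,$$

*and the exit value $\zeta'=-(\theta_k-1)s_{k-1}$ satisfies*

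$$\Big|\frac\zeta z-1\Big|\le\kappa,\qquad\Big|\frac{\gamma\zeta'}{2\zeta}+1\Big|\le\kappa.$$

*Proof:* Temporarily continue the recursion for all $i>m$. Define

$$S_i=\sum_{n=m+1}^i\theta_n\sim\frac{i^2}{2\gamma},\qquad \Lambda_i=\prod_{n=2}^i\Big(1-\frac1{\theta_n}\Big)^{-1},\qquad\Lambda_0=0.$$

Then $z_i=\zeta-\beta S_i$. By (5), $\Lambda_is_i-\Lambda_{i-1}s_{i-1}=\Lambda_iz_i/\theta_i$. Hence

$$s_i=\zeta p_i-\beta q_i,\qquad p_i=1-\frac{\Lambda_m}{\Lambda_i},\qquad q_i=\frac1{\Lambda_i}\sum_{n=m+1}^i\frac{\Lambda_nS_n}{\theta_n}.$$

Since $\Lambda_i$ increases to infinity, $0<p_i\le1$ and $p_i\to1$. The Stolz–Cesàro theorem, applied to $\Lambda_iq_i/(\Lambda_ii^2)$, gives

$$\lim_i\frac{q_i}{i^2}=\lim_i\frac{S_i/\theta_i}{2i-1+(i-1)^2/\theta_i}=\frac1{2\gamma+4}.$$

Now $\bar s_i=p_i(\zeta-\beta T_i)$, where $T_i=(q_i-1)/p_i\sim i^2/(2\gamma+4)$. Let $k>m$ be the first index with $\beta T_k\ge z$. Set $\zeta=\beta T_k$ and $l=\lfloor\sqrt k\rfloor$. Then $\bar s_k=0$, which by (5) implies $\zeta'=z_{k-1}$.

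As $\beta/z\to0$, we have $k\to\infty$ and

$$1\le\frac\zeta z<\frac{T_k}{T_{k-1}}\to1,\qquad\frac{\zeta'}\zeta=1-\frac{S_{k-1}}{T_k}\to-\frac2\gamma,\qquad\frac{s_l}\zeta=p_l-\frac{q_l}{T_k}\to1.$$

In particular, $s_{k-1}>0$. The increments of $\Lambda_is_i$ have the signs of the decreasing sequence $z_i$. Thus $\Lambda_is_i$ starts at zero, first rises and then falls, and is still positive at $i=k-1$. Hence $s_i>0$ for $m<i<k$. Finally, $s_i\le\zeta p_i\le\zeta$. ∎

By reflection, Lemma 3 has a counterpart for $z<0$.

### II. The Trajectory

We construct passes $j=0,1,\dots$ inductively. Pass $j$ is an application of Lemma 3 with $m=m_j$, step $\alpha_j$, some $K\ge K_j$, and tolerance $\kappa_j\le2^{-j-4}$. It produces $\zeta_j$, $\zeta_j'$, $l_j$, and $m_{j+1}=k$.

For pass 0, take $m_0=0$ and $\alpha_0=\bar\beta$. Take $K$ so large that $\Theta_i\ge1/2$ for all $i\ge K$, and then take $z=M\ge2$ large enough for Lemma 3 to apply. Given pass $j$, proceed in the following order.

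*1) Choose a slope.* Select $g_j>0$ so small that $g_j\le g_{j-1}/32$ (if $j\ge1$) and

$$4g_j\alpha_j\sum_{i=1}^{m_{j+1}}\theta_i\le2^{-j},\qquad\min\Big\{12g_j,\frac{50t}{\alpha_j}\Big\}\le\frac{\omega(t)}{2^{j+1}}\quad\text{for all }t>0.\tag{B1}$$

The last condition can be met. Since $\omega(t)/t\to\infty$, the second entry of the minimum suffices on some interval $(0,t_j]$. For $t>t_j$, it suffices that $12g_j\le2^{-j-1}\omega(t_j)$. Set $\lambda_j=\alpha_jg_j/16$.

*2) Attach the next pass.* Put $m=m_{j+1}$. For a tolerance $\kappa_{j+1}$ specified below, apply Lemma 3 with $z=\zeta_j'$ and $\alpha_{j+1}=\xi^n\alpha_j$, where $n\ge1$ is sufficiently large. Then $\zeta_{j+1}=(1+\sigma)\zeta_j'$ with $|\sigma|\le\kappa_{j+1}$.

Multiply the last two values $s_{m-2}$ and $s_{m-1}$ of pass $j$ by $1+\sigma$, and set $s_m=0$. This preserves $\bar s_m=0$ and makes $z_m=\zeta_{j+1}$, as pass $j+1$ requires. Define $a_{m-2}$ and $a_{m-1}$ from the modified sequence by

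$$s_i=\bar s_i-\alpha_j(\operatorname{sgn}s_i+a_i).$$

Both are linear in $\sigma$, with coefficients determined by pass $j$. We can therefore choose $\kappa_{j+1}$ in advance so that

$$|a_{m-2}|,\ |a_{m-1}|\le\frac{g_j}8\min\Big\{1,\frac{\lambda_j}{6M}\Big\}.\tag{B2}$$

This completes the induction. Set $a_i=0$ at all other indices, and set $\beta_i=\alpha_j$ for $m_j\le i<m_{j+1}$. For every $i\ge1$, $s_i$ is then the result of soft-thresholding $\bar s_i-\beta_ia_i$ at level $\beta_i$.

Since $2\sum_j\kappa_j\le1/4$, we have $\frac34M\le(\gamma/2)^j|\zeta_j|\le e^{1/4}M$. Therefore

$$|s_i|\le2M,\qquad|\bar s_i|\le6M,\qquad|s_{l_j}|\ge(2/\gamma)^j.\tag{B3}$$

For the second coordinate, set $w_i=\bar w_i-\beta_iG_i$. With $m=m_{j+1}$, the slopes are

$$G_i=g_j\quad(m_j<i\le m-3),\qquad G_{m-2}=\tfrac34g_j,\qquad G_{m-1}=\tfrac12g_j,\qquad G_m=4g_{j+1}.$$

By induction, $w_{i-1}\ge\bar w_i>w_i$ for all $i\ge1$. For $i\in\{m-2,m-1,m\}$, we have the stronger bound

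$$w_{i-1}-\bar w_i=\Theta_i(w_{i-2}-w_{i-1})\ge\tfrac12\alpha_jG_{i-1}\ge4\lambda_j.\tag{B4}$$

By (B1), $\sum_i\theta_i\beta_iG_i\le2$. Thus the second coordinate of $z_i$ is bounded, and by (5) so is $w_i$. Translate $w_0$ so that $w_i\downarrow0$.

### III. The NLL

Let $h_\lambda$ be the convex function with $h_\lambda(0)=0$ and $h_\lambda'(t)=\min\{\max\{t/\lambda,0\},1\}$. It vanishes for $t\le0$ and equals $t-\lambda/2$ for $t\ge\lambda$. Define

$$\mathcal L(s,w)=(g_0-1)w+\sum_{j\ge0}\ \sum_{i=m_{j+1}-2}^{m_{j+1}}U_i(s,w)+\sum_{j\ge1}V_j(w).$$

The terms $U_i$, for $m_{j+1}-2\le i\le m_{j+1}$, steer the first coordinate:

$$U_i(s,w)=J_i\,h_{\lambda_j}(w_{i-1}-\lambda_j-w+c_is),\qquad J_i=G_{i-1}-G_i,\qquad c_i=\frac{a_i-a_{i-1}}{J_i}.$$

The terms $V_j$ force the backtracking:

$$V_j(w)=3g_j\,h_{\mu_j}(\bar w_{m_j}-w),\qquad\mu_j=\tfrac83\alpha_jg_j.$$

We have $g_j/4\le J_i\le g_j/2$, so (B2) gives $|c_i|\le\min\{1,\lambda_j/(6M)\}$. On the strip $|s|\le6M$, which contains the trajectory, the following properties hold.

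- **(P1)** $U_i$ vanishes for $w\ge w_{i-1}$. By (B4), it is affine for $w\le\bar w_i$, with gradient $(a_i-a_{i-1},\,G_i-G_{i-1})$.
- **(P2)** $V_j$ vanishes for $w\ge\bar w_{m_j}$. It is affine for $w\le w_{m_j}=\bar w_{m_j}-4\alpha_jg_j$, with slope $-3g_j=G_{m_j+1}-G_{m_j}$.

Group together the at most four terms with a given $j$. The gradient of this group has norm at most $6g_j$ and Lipschitz constant at most $(3\cdot16+9/8)/\alpha_j\le50/\alpha_j$. All groups vanish at $x_0$, and $\sum_jg_j<\infty$. Hence $\mathcal L$ is convex and continuously differentiable, with a bounded gradient. Summing the second inequality of (B1) over $j$ proves (7).

Properties (P1) and (P2) also give

$$\nabla\mathcal L(\bar x_i)=(a_i,\ G_i-1).\tag{B5}$$

### IV. Verification

The proximal operator of $\beta\|\cdot\|_1$ is soft-thresholding. Since $w_i>0$, (B5) shows that the trial at $\bar x_i$ with step $\beta_i$ returns exactly $x_i$. It remains to show that backtracking selects $\beta_i$.

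Suppose $i\notin\{m_1,m_2,\dots\}$. By (P1) and (P2), $\mathcal L$ is affine on the segment from $\bar x_i$ to $x_i$. The first trial, whose step is $\beta_i$, is therefore accepted.

Now let $i=m_j$ with $j\ge1$, and consider a trial with $\beta\le\alpha_{j-1}$. By (B4),

$$\bar w_i>w_i-\bar w_{i+1}\ge\tfrac12(w_{i-1}-\bar w_i)\ge\tfrac18\alpha_{j-1}g_{j-1}\ge4\beta g_j.$$

Because $\bar s_i=a_i=0$, the trial point is $(0,\bar w_i-d)$ with $d=4\beta g_j$. The right-hand side of (4) equals $2g_jd$.

Each convex term of $\mathcal L$ contributes a nonnegative amount to $D$. Keeping only $V_j$ gives, for $\beta\ge\alpha_j$,

$$D(x,\bar x_i)\ge3g_j\Big(d-\frac{\mu_j}2\Big)=2g_jd+4g_j^2(\beta-\alpha_j).$$

Thus every trial with $\beta>\alpha_j$ is rejected. At $\beta=\alpha_j$, all other terms are affine on the segment, so equality holds and the trial is accepted. The algorithm therefore follows the prescribed trajectory.

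Finally, $\bar x_{m_j}\to0$, so (B5) gives $\nabla\mathcal L(0)=(0,-1)$. By convexity,

$$f(s,w)-f(0,0)\ge|s|+|w|-w\ge|s|.$$

Hence the origin is a minimizer, and (B3) implies (8). Since $x_{m_j}\to0$, we also have $\Delta_{m_j}\to0$. ∎

## Appendix C: Proof of Theorem 3

### I. Upper Bound

Assume $R>0$, since otherwise there is nothing to prove. Let $\underline\beta=\min_{i\le k}\beta_i$. We have $A_k\ge\underline\beta k^2/\gamma^2$, by (A4) for PNPG and by $\theta_k\ge k/\gamma$ for the uncorrected scheme. Lemma 1 gives

$$\Delta_k\le\frac{\gamma^2R^2}{2\underline\beta k^2}.$$

Set $\beta_*=(R/k^2)^{1-\nu}/(2H)$. If $\underline\beta\ge\min\{\bar\beta,\xi\beta_*\}$, this proves (9).

Otherwise, the first iteration that attains $\underline\beta$ contains a rejected trial with $\beta=\underline\beta/\xi<\beta_*$. By (2) and (6),

$$d^{1-\nu}<2\beta H<(R/k^2)^{1-\nu}.$$

This forces $\nu<1$ and $d<R/k^2$. By (6), that trial point satisfies $f(x)-f^\star\le3HR^{1+\nu}k^{-2\nu}$. Since $3<\gamma^2/\xi$, (9) follows. ∎

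### II. Lower Bound

*a) Constants.* Let $\theta_j$ and $\Theta_j$ be the sequences generated by (3a) with $B=1$. Then $\Theta_1=\Theta_2=0$, $0<\Theta_j<1$ for $j\ge3$, and $\Theta_j\to1$. Set $\vartheta=\inf_{j\ge3}\Theta_j>0$. Choose $j_0\ge3$ such that $1-\Theta_j^2\le\vartheta(1-\xi)$ for all $j>j_0$. Define

$$\kappa_1=4,\qquad\kappa_2=1,\qquad\kappa_j=\Theta_j^2\kappa_{j-1}\quad(3\le j\le j_0),$$

and set $\kappa_j=\kappa:=\kappa_{j_0}$ for $j>j_0$. Let $\epsilon=\sqrt{\vartheta(1-\xi)\kappa}$. Then

$$0\le\kappa_j-\Theta_j^2\kappa_{j-1}\le\epsilon^2,\qquad j\ge3.\tag{C1}$$

Also set $\mu=\vartheta\kappa/16$, $\eta_0=5/2$, $\eta_1=1/2$, and $\eta_j=0$ for $j\ge2$. None of these constants depends on $N$.

*b) The problem.* Let $e_j$ be the standard basis of $\mathbb R^{N+1}$, and let $w_j$ now denote the coordinates of $w\in\mathbb R^{N+1}$. Terms containing $\kappa_0$ are omitted. For $1\le j\le N+1$, define the affine functions

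$$\ell_j(w)=\eta_{j-1}-\sqrt{\kappa_j}\,w_j+\Theta_j\sqrt{\kappa_{j-1}}\,\big(w_{j-1}-\sqrt{\kappa_{j-1}}\big).$$

Their gradients $a_j$ satisfy $\|a_j\|^2=\kappa_j+\Theta_j^2\kappa_{j-1}\le4$. Consider the Moreau envelope

$$\varphi(w)=\min_v\Big\{\max_j\Big[\ell_j(v)+\frac\mu2\|a_j\|^2\Big]+\frac{\|w-v\|^2}{2\mu}\Big\}.$$

It is convex, and its gradient is $(1/\mu)$-Lipschitz with norm at most 2. Keeping a single term of the maximum shows that $\varphi\ge\ell_j$ for every $j$. Taking $v=w-\mu a_k$ shows that

$$\ell_k(w)-\ell_j(w)\ge\frac\mu2\|a_k-a_j\|^2\ \text{ for all }j\quad\Longrightarrow\quad\varphi(w)=\ell_k(w),\quad\nabla\varphi(w)=a_k.\tag{C2}$$

In particular, a margin of $8\mu=\vartheta\kappa/2$ over all $j\ne k$ suffices.

Take $x=(s,w)$, $x_0=0$, and

$$\mathcal L(s,w)=\varphi(w)-\epsilon s,\qquad C=\{x:\|x\|\le S\},\qquad S=\frac{20N^2}{\xi\epsilon}.$$

Since $\min\{4,t/\mu\}\le t^\nu/\mu$, condition (2) holds with $H=1/\mu$ for all $\nu\in(0,1]$.

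*c) The active affine function.* For $1\le k\le N+1$ and $\lambda\ge0$, let

$$v_k(\lambda)=\sum_{j=1}^{k-1}\sqrt{\kappa_j}\,e_j+\lambda\sqrt{\kappa_{k-1}}\,e_{k-1}.$$

At this point, $\ell_k\ge\eta_{k-1}\ge0$. The other affine functions satisfy:

- for $j<k$, $\ \ell_j\le\eta_{j-1}-\kappa_j\le-\kappa/2$;
- for $j>k$ with $j\ge3$, $\ \ell_j=-\Theta_j\kappa_{j-1}\le-\vartheta\kappa$;
- for $(k,j)=(1,2)$, $\ \ell_2=\eta_0-2$.

Hence (C2) gives

$$\varphi(v_k(\lambda))=\ell_k(v_k(\lambda)),\qquad\nabla\varphi(v_k(\lambda))=a_k.\tag{C3}$$

*d) The trajectory.* We prove by induction that, for $1\le k\le N$,

$$\beta_k=1,\qquad x_k=(s_k,v_{k+1}(0)),\qquad0<s_k-s_{k-1}\le k\epsilon.\tag{C4}$$

Consider a trial in Iteration $k$ with $\beta\in\{1,1/\xi\}$. By (3a), its momentum coefficient satisfies $0\le\Theta\le\sqrt\beta\,\Theta_k\le\beta\Theta_k$, with $\Theta=\Theta_k$ if $\beta=1$. Ignore the projections for the moment. The extrapolated $w$ is $v_k(\Theta)$, so by (C3) the trial point is

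$$s=s_{k-1}+\Theta(s_{k-1}-s_{k-2})+\beta\epsilon,$$

$$w=v_k(0)+(\Theta-\beta\Theta_k)\sqrt{\kappa_{k-1}}\,e_{k-1}+\beta\sqrt{\kappa_k}\,e_k.$$

Both the extrapolated point and the trial point have $0\le s\le N^2/\xi$ and $\|w\|\le4\sqrt N/\xi$. They lie inside $C$, so the projections are indeed inactive. Condition (4) becomes

$$\varphi(w)-\ell_k(w)\le\frac\beta2\big(\kappa_k+\Theta_k^2\kappa_{k-1}+\epsilon^2\big).\tag{C5}$$

*The unit step is accepted.* For $\beta=1$, we have $w=v_{k+1}(0)$. By (C3), the left-hand side of (C5) is $\eta_k-\eta_{k-1}+\kappa_k$. For $k=1,2$, this equals $\kappa_k/2$, so (C5) holds. For $k\ge3$, it equals $\kappa_k$, and (C5) follows from (C1).

*An increase attempt is rejected.* Let $\beta=1/\xi$ and $k\ge2$. Then

$$\ell_k(w)\le\eta_{k-1}-\beta\kappa_k,\qquad\varphi(w)\ge\ell_{k+1}(w)=\eta_k+\Theta_{k+1}\kappa_k(\beta-1)\ge\eta_k+\beta\epsilon^2.$$

For $k\ge3$, the left-hand side of (C5) is thus at least $\beta(\kappa_k+\epsilon^2)$. By (C1), the right-hand side is at most $\beta(\kappa_k+\epsilon^2/2)$. For $k=2$, the left-hand side is at least $\beta(1+\epsilon^2)-1/2$, which exceeds the right-hand side $\beta(1+\epsilon^2)/2$.

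*A large initial step is rejected.* Let $k=1$ and $\beta\ge1/\xi$. With the projection taken into account, the trial point is $t(\epsilon,2e_1)$, where

$$t=\min\big\{\beta,\ S/\sqrt{4+\epsilon^2}\big\}\ge1/\xi.$$

Here $D\ge\ell_2(w)-\ell_1(w)=4t-2$, whereas the right-hand side of (4) is at most $t(2+\epsilon^2/2)$. The difference is at least $t[2(1-\xi)-\epsilon^2/2]>0$.

This proves (C4) for every schedule of increase attempts. The values $f(x_k)=\eta_k-\epsilon s_k$ strictly decrease, and $\mathcal L$ is finite everywhere, so neither restart of [1] is triggered.

*e) The error.* Every trial point of Iteration $k\le N$ has $\varphi(w)\ge\ell_{k+1}(w)\ge0$ and $s\le S/2$. Its objective value is therefore at least $-\epsilon S/2$. On the other hand, $f^\star\le f(S,0)=5/2-\epsilon S<f(x_0)$, so $0<R\le S$. Since $\epsilon S\ge20$,

$$\widehat\Delta_N\ge\frac{\epsilon S}2-\frac52\ge\frac{\epsilon S}4,\qquad\frac{HR^{1+\nu}}{N^{2\nu}}\le\frac S\mu\Big(\frac{20}{\xi\epsilon}\Big)^\nu\le\frac{20S}{\mu\xi\epsilon}.$$

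Thus (10) holds with $c=\mu\xi\epsilon^2/80$. ∎

## References

[1] R. Gu and A. Dogandžić, "Projected Nesterov's proximal-gradient algorithm for sparse signal reconstruction with a convex constraint," arXiv:1502.02613.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imag. Sci.*, vol. 2, 2009.

[3] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Sov. Math. Dokl.*, vol. 27, 1983.

[4] K. Scheinberg, D. Goldfarb, and X. Bai, "Fast first-order methods for composite convex optimization with backtracking," *Found. Comput. Math.*, vol. 14, 2014.

[5] A. Chambolle and C. Dossal, "On the convergence of the iterates of the 'fast iterative shrinkage/thresholding algorithm'," *J. Optim. Theory Appl.*, vol. 166, 2015.

[6] J. Y. Bello Cruz and T. T. A. Nghia, "On the convergence of the forward–backward splitting method with linesearches," *Optim. Methods Softw.*, vol. 31, 2016.

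[7] S. Salzo, "The variable metric forward-backward splitting algorithm under mild differentiability assumptions," *SIAM J. Optim.*, vol. 27, 2017.

[8] K. A. Oikonomidis, E. Laude, P. Latafat, A. Themelis, and P. Patrinos, "Adaptive proximal gradient methods are universal without approximation," in *Proc. ICML*, 2024, arXiv:2402.06271.

[9] U. Jang and E. K. Ryu, "Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof," arXiv preprint, Oct. 2025.

[10] R. I. Boţ, J. Fadili, and D.-K. Nguyen, "The iterates of Nesterov's accelerated algorithm converge in the critical regimes," arXiv preprint, Oct. 2025.

[11] S. Salzo, "The iterates of FISTA converge even under inexact computations and stochastic gradients," arXiv:2511.12665.

[12] Y. Nesterov, "Universal gradient methods for convex optimization problems," *Math. Program.*, vol. 152, 2015.

[13] Y. Ren, H. Xu, and Q. Deng, "Accelerated distance-adaptive methods for Hölder smooth and convex optimization," arXiv:2510.22135.

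[14] I. Kuruzov, A. Vyguzov, I. Dorofeev, and A. Gasnikov, "Universal restart-free proximal acceleration with upper and lower curvature adaptation," arXiv:2611.41731.

[15] H. Attouch and J. Peypouquet, "The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$," *SIAM J. Optim.*, vol. 26, 2016.

[16] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[17] A. Nemirovskii and Y. Nesterov, "Optimal methods of smooth convex minimization," *USSR Comput. Math. Math. Phys.*, vol. 25, 1985.
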